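# How to Imitate in a Finite Population: Improving Rules under Random Matching for Any Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents of two types are randomly matched in a finite population and receive payoffs in a known bounded interval. Under symmetric sampling, each agent then sees $n$ action–payoff pairs, her own included. For $n=2$, Schlag [1994] characterized the rules that are improving in every game and at every population size. We characterize them for every $n$ and every number $K$ of actions, provided that opponents have more than $n$ actions. They are the imitating rules whose net switching is a positive semidefinite linear function of the observed average payoffs.

Under the same proviso, any two population sizes above $n$ already force linearity. One size above $n$ confines net switching to an explicit finite dimensional space of polynomials, and forces linearity exactly when $n\le3$. Among rules improving at all sizes, the largest gain over proportional imitation is a factor of order $\min\{K,\log n\}$. For $n=2$ we determine exactly which single population sizes yield Schlag's conclusion, also when opponents have only two actions.

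JEL classification number: C79.

Keywords: random matching, finite population, imitation, multiple sampling, improving rules.

## 0. Introduction

An agent who knows almost nothing about her game can still learn from others in the same role. Suppose that she wants a rule that never lowers her expected payoff, whatever the game and whatever is currently played. She holds the opponents' play fixed, and regards herself as equally likely to be any agent of her type. Schlag [1994] calls such a rule *improving*. His central result, Theorem 2 of that paper, concerns an agent who samples one other agent. Her rule is improving if and only if she adopts only observed actions and net switching between two actions is a nonnegative multiple of the observed payoff difference. The proof lets the population size tend to infinity.

This raises two questions. What are the improving rules when several agents are sampled? And how much uncertainty about the population size does the characterization need?

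The first question has been studied for independently drawn payoffs. Schlag [1999] treats two sampled agents, and Hofbauer and Schlag [2000] analyze a rule for larger samples. Their rules are nonlinear in the payoffs. In a finite matching, however, different agents meet different opponents, so payoffs are drawn without replacement. We show that this dependence changes the answer.

Let $n$ be the number of observations, the agent's own included. Assume that payoffs lie in a known bounded interval, that sampling is symmetric, and that opponents have more than $n$ actions. Rules need not be continuous or measurable. We prove the following.

i) A rule that is improving at two population sizes above $n$ is imitating, and its net switching is linear in the average payoffs of the observed actions. Together with a semidefiniteness condition, this characterizes the improving rules for every sample size and every number of actions (Theorem 4).

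ii) One population size above $n$ forces net switching to be a polynomial of degree less than $n$. We find the exact linear span of these polynomials. Nonlinear ones occur if and only if $n\ge4$ (Theorem 3).

iii) Among rules improving at all population sizes, the largest gain over proportional imitation is a factor of order $\min\{K,\log n\}$, where $K$ is the number of actions. With two actions there is a best rule, and it gains a factor of less than two (Theorem 6).

For $n=2$ we also cover opponents with two actions, so that Schlag's theorem is strengthened in its full generality. Its conclusion follows from a single population size $N$ exactly when $N\ge3$, or $N\ge5$ if opponents have only two actions (Theorem 5).

Sections 1 and 2 set out the model, and section 3 gives examples. Section 4 proves the characterization. Section 5 treats single sampling and section 6 compares improving rules. Assumptions and related literature are discussed in section 7.

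## 1. Matching and Sampling

There are $N$ agents of type A and $N$ of type B. Type A has the action set $S=\{1,\dots,K\}$, $K\ge2$, and type B has $M\ge2$ actions. We study type A, whose payoffs lie in a known interval, normalized to $[0,1]$. In each round a perfect matching between the types is drawn uniformly.

Let $u_{ib}$ be the payoff of action $i$ against opponent $b$. We call $u\in[0,1]^{K\times N}$ a *table* and write $u_b$ for its columns. As the game and the opponents' actions vary, $u$ ranges over all tables with at most $M$ distinct columns. The vector of expected payoffs is
$$\pi(u)=\frac1N\sum_b u_b .$$
A *state* $s$ assigns an action to each agent of type A.

After playing, each agent of type A samples $n-1$ distinct other agents of her type, where $2\le n\le N$. She sees their actions and payoffs in uniformly random order. Sampling is independent of the matching and of the actions played. It is *symmetric*: for every set $G$ of $n$ agents, the probability $z(G)$ that $a\in G$ samples $G\setminus\{a\}$ is the same for all $a\in G$. For $n=2$ this is Schlag's assumption. An arbitrary symmetric sampling procedure is fixed for each $N$.

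We write $e_i$ for the unit vectors, $\mathbf 1$ for the vector of ones, and $(N)_d=N(N-1)\cdots(N-d+1)$. The *range* of a column is its largest entry minus its smallest.

## 2. Updating Rules and Net Switching

A *sample* is a list $\omega=((i_1,x_1),\dots,(i_n,x_n))$ of actions and payoffs, with the agent's own pair first. Its *composition* $k=(k_1,\dots,k_K)$ counts the occurrences of each action. Let $\bar x_i$ be the average payoff of action $i$ in the sample, with $\bar x_i=0$ if $k_i=0$.

An *updating rule* $F$ maps samples to probability vectors on $S$. It is *imitating* if it gives probability zero to all actions with $k_i=0$. Its *net switching* is
$$H(\omega)=\frac1{(n-1)!}\sum_{\tau}F(\omega_\tau)-k,$$
where $\omega_\tau$ runs through the $n!$ reorderings of $\omega$. This is the expected change in composition when the $n$ agents observe one another. The function $H$ is symmetric in the pairs and satisfies
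$$\sum_iH_i=0,\qquad H_i\ge-k_i. \tag{1}$$
In particular $|H_i|\le n$. Conversely, every symmetric $H$ satisfying (1) belongs to a rule, for instance to $F=(k+H)/n$. A rule is imitating exactly when $H_i=0$ whenever $k_i=0$.

Let $\Phi^k(u)$ be the expectation of $H$ when a group of composition $k$ is matched at random with $n$ distinct opponents in the table $u$. The numbers $nz(G)/N$ form a probability distribution on groups. Let $\rho_s(k)$ be the resulting probability of composition $k$ in state $s$.

As in Schlag [1994], the *expected improvement* is the expected change in an agent's payoff, averaged over the agents of type A, with the opponents' actions held fixed. Collecting the terms that belong to each group gives
$$\mathrm{EIP}=\frac1n\sum_k\rho_s(k)\,\Phi^k(u)\cdot\pi(u). \tag{2}$$
A rule is *$N$-improving* if (2) is nonnegative at population size $N$ for all states and all tables with at most $M$ distinct columns. It is *improving* if it is $N$-improving for all $N\ge n$.

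We call a rule *linear* if it is imitating and, on samples of each composition $k$,
$$H(\omega)=C(k)\,\bar x .$$
Here $C(k)$ is a $K\times K$ matrix with zero row and column sums, whose rows and columns for unobserved actions vanish. The average payoff of an observed action $i$ has expectation $\pi_i$. Hence a linear rule has
$$\mathrm{EIP}=\frac1n\,\pi^{\top}\Big(\sum_k\rho_s(k)C(k)\Big)\pi . \tag{3}$$
A matrix $C$, not necessarily symmetric, is called *positive semidefinite* if $f^\top Cf\ge0$ for all $f$.

## 3. Examples

### 3.1 Sequential Proportional Observation

Let $n=3$. The agent looks at the two sampled agents in turn, and each time adopts the observed action with probability equal to the observed payoff. This is the sequential proportional observation rule (see Schlag [1999] and Hofbauer and Schlag [2000]). If action 1 earned $x_1,x_2$ and action 2 earned $y$, then
$$H_2=2y-\tfrac12y(x_1+x_2)-x_1-x_2+x_1x_2 .$$
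With independent payoffs its expectation would be $(\pi_2-\pi_1)(2-\pi_1)$, which has the right sign.

Now let $N\ge4$ be even. Let half of the columns be $(1,0)$ and half $(0,1)$. Then $\pi_1=\pi_2$, but the expectation of $H_2$ is $-1/(2N-2)$. Lower the positive payoff of action 1 slightly, and let exactly one agent play action 2. Net switching is then towards the worse action, so the rule is not $N$-improving.

### 3.2 Rules for a Known Population Size

Let $n=4$. On samples with payoffs $x_1,x_2$ for action 1 and $y_1,y_2$ for action 2, put
$$H_2=-H_1=\frac{y_1^2+y_2^2-x_1^2-x_2^2}{2N}+\frac{N-1}{N}(y_1y_2-x_1x_2).$$
Put $H=0$ on all other samples. At population size $N$ the displayed expression has expectation $\pi_2^2-\pi_1^2$. This nonlinear rule is therefore $N$-improving.

Next let $n=N=2$ and consider "imitate if better". Suppose that the two actions in use have rows $(a_1,a_2)$ and $(b_1,b_2)$. Expected net switching towards the second action is
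$$\tfrac12[\operatorname{sgn}(b_2-a_1)+\operatorname{sgn}(b_1-a_2)].$$
Its sign is never opposite to that of $b_1+b_2-a_1-a_2$. So this rule is 2-improving.

## 4. Characterization of Improving Rules

Let $N>n$. A table is a *regular tie* if all actions have the same expected payoff, each of the first $n$ columns has range less than 1, and the remaining columns all equal one vector $v\in(0,1)^K$.

**LEMMA 1:** *Let $N>n$ and $M>n$, and let $F$ be $N$-improving. Then $\Phi^k(u)=0$ for every composition $k$ and every regular tie $u$. Moreover, $F$ is imitating.*

For a continuous rule one would simply break the tie in either direction. In place of continuity we average over small shifts of the columns.

**PROOF:** Fix a probability vector $\theta$ on $S$. Average (2) over states in which the agents' actions are drawn independently from $\theta$. It follows that
$$\Phi=\sum_k\frac{n!}{k_1!\cdots k_K!}\,\theta^k\,\Phi^k$$
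satisfies $\Phi\cdot\pi\ge0$ on all tables with at most $n+1$ distinct columns. Fix an action $i$. The coordinates of $\Phi$ sum to zero. So on such a table, if all actions other than $i$ have a common expected payoff $\pi_*$, then
$$(\pi_i-\pi_*)\,\Phi_i\ge0. \tag{4}$$

Let $u$ be a regular tie. Choose signs $\epsilon_b$ and $\kappa>0$ such that $u_b+\epsilon_bt\mathbf 1\in[0,1]^K$ for $b\le n$ and $0\le t\le\kappa$. Given an integer $L\ge2$, choose $\eta>0$ such that $(L+3)\eta\le\kappa$ and
$$v^\pm=v\pm\frac{\eta}{N-n}e_i\in[0,1]^K.$$
Let $t_1,\dots,t_n$ be independent, with $\epsilon_bt_b$ uniform on $\{2\eta,3\eta,\dots,(L+1)\eta\}$. For $J\subseteq\{1,\dots,n\}$, obtain $u^J$ from $u$ by adding $t_b\mathbf 1$ to each column $b\in J$. Obtain $u^{J,\pm}$ from $u^J$ by replacing the last $N-n$ columns with $v^\pm$.

Let $J\ne\emptyset$, let $b\in J$, and let $w$ be any of $u^J,u^{J,+},u^{J,-}$. By (4), raising the entry $w_{ib}$ by $2\eta$ gives a table with $\Phi_i\ge0$, and lowering it by $2\eta$ gives one with $\Phi_i\le0$.

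A matching uses at most one entry of each column. Hence $\Phi_i$, as a function of column $b$, is a sum of functions of single entries. With the other columns fixed, the two changes therefore alter $\Phi_i$ by
$$f(u_{ib}+t_b\pm2\eta)-f(u_{ib}+t_b),$$
where any two values of $f$ differ by at most $2n$. The average over $t_b$ telescopes and is at most $4n/L$ in absolute value. Thus
$$|E\,\Phi_i(w)|\le4n/L. \tag{5}$$

The $n$ opponents of a group either omit one of the first $n$ columns or omit all the remaining ones. Consequently
$$\sum_{J}(-1)^{|J|}\big[\Phi_i(u^J)-\Phi_i(u^{J,\pm})\big]=0 .$$
Taking expectations and using (5), we get $|\Phi_i(u)-\Phi_i(u^{\emptyset,\pm})|\le2^{n+3}n/L$. By (4), $\Phi_i(u^{\emptyset,+})\ge0\ge\Phi_i(u^{\emptyset,-})$. So $|\Phi_i(u)|\le2^{n+3}n/L$ for every $L$, and $\Phi_i(u)=0$. The monomials $\theta^k$ are linearly independent on the simplex, so every $\Phi^k(u)$ is zero.

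Finally, take a sample with payoffs $x_1,\dots,x_n$ and with $k_i=0$. It has positive probability for a group of composition $k$ in the regular tie with columns $x_1\mathbf 1,\dots,x_n\mathbf 1$ and $v=\frac12\mathbf 1$. Since $H_i$ is nonnegative and has expectation zero, it vanishes on this sample. □

To solve the equations of Lemma 1 we put them in algebraic form. Let $R$ be the real polynomial ring in the indeterminates $\xi_i(x)$, $i\in S$, $0<x\le1$. Put $\xi_i(0)=0$ and $\zeta_i=\xi_i(1)$. For a column $w$, put $\xi(w)=\sum_i\xi_i(w_i)$. In a monomial
$$m=\xi_{i_1}(x_1)\cdots\xi_{i_d}(x_d),$$
let $d_i$ be the number of factors that belong to action $i$.

A *$k$-functional* is a linear map $\Lambda:R\to\mathbb R$ that is bounded on monomials and vanishes on those with $d_i>k_i$ for some $i$. The *order* of a nonzero $k$-functional is the largest degree of a monomial on which it is nonzero. It is at most $n$.

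Given $N$, the $k$-functionals correspond one-to-one to the bounded symmetric real functions $h$ on samples of composition $k$, through
$$h(\omega)=\sum_{J\subseteq\{1,\dots,n\}}\frac{(N)_{|J|}}{\prod_i(k_i)_{d_i(J)}}\;\Lambda\Big(\prod_{a\in J}\xi_{i_a}(x_a)\Big). \tag{6}$$
Here $d_i(J)$ counts the members of $J$ who play $i$. Indeed, by Möbius inversion the term for $J$ must equal $\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}h(\omega^{J'})$, where $\omega^{J'}$ is $\omega$ with all payoffs outside $J'$ set to zero. By symmetry this sum depends only on the pairs in $J$, and it vanishes if one of their payoffs is zero. So it defines $\Lambda$.

The probability that $d$ given opponents are matched with group members playing $i_1,\dots,i_d$ respectively is $\prod_i(k_i)_{d_i}/(N)_d$. Hence the expectation of $h$ in the table $u$ is
$$E_uh=\Lambda\Big(\prod_{b=1}^N(1+\xi(u_b))\Big). \tag{7}$$
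Let $\mathcal L_N(k)$ be the space of $k$-functionals for which (7) vanishes at all regular ties.

We now construct elements of this space. In formal variables $Y,Z$, put
$$\psi(x;Y,Z)=\sum_{r\ge1}Y(Y-Z)^{r-1}\frac{x^r}{r!}.$$
For $i\ne j$, consider the algebra homomorphism $R\to\mathbb R[[Y,Z]]$ that sends $\xi_i(x)$ to $\psi(x;Y,Z)$, sends $\xi_j(x)$ to $\psi(x;Z,Y)$, and sends all other indeterminates to zero. For $0\le q<p$, let $\chi^{ij}_{pq}(f)$ be the coefficient of $Y^pZ^q$ in the image of $f$, minus the coefficient of $Y^qZ^p$. These functionals have three properties.

(P1) The value $\chi^{ij}_{pq}(m)$ is a homogeneous polynomial of degree $p+q$ in $x_1,\dots,x_d$, and it is zero if $d>p+q$. If $d=p+q$, it equals $x_1\cdots x_d$ when $(d_i,d_j)=(p,q)$, equals $-x_1\cdots x_d$ when $(d_i,d_j)=(q,p)$, and is zero otherwise.

(P2) If $p\le\min\{k_i,k_j\}$, then $\chi^{ij}_{pq}$ is a $k$-functional. This holds because the image of $m$ is divisible by $Y^{d_i}Z^{d_j}$, and is zero if $m$ involves a third action.

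(P3) For $\Lambda=\chi^{ij}_{pq}$, the right side of (7) vanishes whenever $\pi_i=\pi_j$. To see this, note that
$$1+\psi(x;Y,Z)+\psi(y;Z,Y)=\frac{Ye^{(Y-Z)x}-Ze^{(Z-Y)y}}{Y-Z}.$$
Exchanging $Y$ and $Z$ multiplies this series by $e^{(Y-Z)(y-x)}$. So the product over all columns is symmetric in $Y$ and $Z$ when rows $i$ and $j$ have equal sums.

**LEMMA 2:** *Let $N>n$. Then $\mathcal L_N(k)$ is spanned by the functionals*
$$\chi^{ij}_{pq},\qquad i\ne j,\quad 0\le q<p\le\min\{k_i,k_j\}. \tag{8}$$
*An element of order $d$ is a combination of those with $p+q\le d$. In particular, $\mathcal L_N(k)$ does not depend on $N$.*

A tie survives when a constant is added to a column, and when payoff is moved between two entries of a row. We show that these operations leave only the coefficients of (P1) in the highest degree.

**PROOF:** The functionals (8) belong to $\mathcal L_N(k)$ by (P2) and (P3). Conversely, let $\Lambda\in\mathcal L_N(k)$ have order $d$. Then $d\ge1$, since otherwise (7) would be a nonzero constant.

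*Step 1: a subalgebra.* Call a column *narrow* if its range is at most $1/(2n)$. A *block of size $r$* is a homogeneous element of $R$ of degree $r$ that is a linear combination of products $\prod_{b=1}^r(1+\xi(w_b))$, in which all columns are narrow and the sums $w_1+\dots+w_r$ agree up to multiples of $\mathbf 1$. Let $\mathcal A$ be the graded subalgebra generated by the blocks. We claim that
$$\Lambda\text{ vanishes on the homogeneous elements of degree }d\text{ in }\mathcal A. \tag{9}$$

A product $\beta$ of blocks of total size $d$ is itself a block of size $d$. Its column sums have range at most $1/2$. Up to multiples of $\mathbf 1$, they therefore equal one vector $c\in[-\frac14,\frac14]^K$. Put $v=\frac12\mathbf 1-c/(N-d)$. Appending $N-d$ copies of $v$ to any of the tuples in $\beta$ gives a regular tie. Hence
$$0=\Lambda\big(\beta\,(1+\xi(v))^{N-d}\big)=\Lambda(\beta),$$
because $\Lambda$ vanishes above degree $d$. This proves (9).

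*Step 2: elements of $\mathcal A$.* For $0\le x\le x+t\le1$, write $\alpha_i(x,t)=\xi_i(x+t)-\xi_i(x)$.

a) For a narrow column $w$ with $w+t\mathbf 1\in[0,1]^K$, the difference $\xi(w+t\mathbf 1)-\xi(w)$ is a block. Taking $w=0$ shows that $X(t):=\sum_i\xi_i(t)$ lies in $\mathcal A$. Comparing $w=x\mathbf 1$ with $w=x\mathbf 1+(x'-x)e_i$ shows that
$$\alpha_i(x,t)-\alpha_i(x',t)\in\mathcal A \tag{10}$$
when $|x-x'|\le1/(2n)$. By chaining, (10) holds for all $x,x'\in[0,1-t]$. Let $U$ be the linear span of the elements (10). It contains $\xi_i(x+t)-\xi_i(x)-\xi_i(t)$.

b) Every *mixed pair* $\xi_i(x)\xi_j(y)$, $i\ne j$, lies in $\mathcal A$. To prove this, put $\delta=1/(6n)$ and fix $t,t'\le\delta$. Write $\alpha=\alpha_i(x,t)$ and $\alpha'=\alpha_j(y,t')$. Let $T=1+\xi(w)$, where $w_j=y$ and all other entries of $w$ equal $x$. If $|x-y|\le2\delta$, then
$$\alpha\alpha'=(T+\alpha)(T+\alpha')-T(T+\alpha+\alpha')$$
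is a block of size 2.

For general $x,y$, let $g(x,y)$ be the class of $\alpha\alpha'$ in the vector space $R/\mathcal A$. Products of two elements (10) lie in $\mathcal A$, so $g(x,y)-g(x',y)$ does not depend on $y$. If $|x-x'|\le\delta$, both terms vanish at $y=\min\{x,1-t'\}$. Thus $g$ does not depend on $x$, and the choice $x=\min\{y,1-t\}$ gives $g=0$. Each $\xi_i(x)$ is a telescoping sum of increments with steps at most $\delta$, so the claim follows.

c) If $f\in\mathcal A$ and $f\xi_i(x)\in\mathcal A$ for all $i,x$, then $fR\subseteq\mathcal A$. We show $fm\in\mathcal A$ by induction on the degree of the monomial $m$, which we may take to be at least 2. If $m$ involves two actions, split off a mixed pair and use b). Otherwise $m=m'\xi_i(x)$, where $m'$ is nonconstant and involves only action $i$. Then
$$fm=fm'X(x)-\sum_{j\ne i}fm'\xi_j(x).$$
The first term lies in $\mathcal A$ by induction, and the others by the case just treated.

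d) We have $UR\subseteq\mathcal A$. Indeed, let $f$ be an element (10). By b), $f\xi_j(y)\in\mathcal A$ for $j\ne i$. Subtracting these products from $fX(y)$ gives $f\xi_i(y)\in\mathcal A$. Now apply c).

e) Every monomial involving at least three actions lies in $\mathcal A$. First let $\alpha,\beta,\gamma$ be indeterminates of three different actions, with arguments at most $1/(2n)$. Then
$$\begin{aligned}2\alpha\beta\gamma={}&2(1+\alpha)(1+\beta)(1+\gamma)+(1+\alpha+\beta+\gamma)\\&-(1+\alpha)(1+\beta+\gamma)-(1+\beta)(1+\alpha+\gamma)-(1+\gamma)(1+\alpha+\beta).\end{aligned}$$
After padding with zero columns, this is a block of size 3. Since $\xi_i(x)-2n\,\xi_i(x/(2n))\in U$, part d) removes the restriction on the arguments. The product of $\alpha\beta\gamma$ with any indeterminate splits into two mixed pairs. So c) applies.

*Step 3: the highest degree.* By (9) and d), the value of $\Lambda$ on a monomial of degree $d$ is additive in each argument. A bounded additive function on $[0,1]$ is linear. Therefore
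$$\Lambda\big(\xi_{i_1}(x_1)\cdots\xi_{i_d}(x_d)\big)=x_1\cdots x_d\,\Lambda(\zeta_{i_1}\cdots\zeta_{i_d}). \tag{11}$$
By e), this is zero if three actions occur. The remaining coefficients are
$$c_i=\Lambda(\zeta_i^d),\qquad c_{ij}(p)=\Lambda(\zeta_i^p\zeta_j^{d-p})\quad(i\ne j,\ 0<p<d).$$

By a) and b), $\Lambda$ vanishes on $(\zeta_i\zeta_j)^pX(1)^{d-2p}$ for $0\le p\le d/2$. When $p\ge1$, part e) allows us to replace $X(1)$ by $\zeta_i+\zeta_j$. The resulting polynomials span the symmetric forms of degree $d$ in $\zeta_i,\zeta_j$ that are divisible by $\zeta_i\zeta_j$. This gives the first of the following identities, and the case $p=0$ then gives the second:
$$c_{ij}(p)=-c_{ij}(d-p),\qquad\sum_ic_i=0. \tag{12}$$

Thus $c_{ij}(p)\ne0$ implies both $p\le k_i$ and $p\le k_j$. Also $c_i\neq0$ implies $d\le k_i$. Choose an action $l$ with $k_l$ maximal, and subtract from $\Lambda$ the functional
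$$\sum_{i<j}\ \sum_{d/2<p<d}c_{ij}(p)\,\chi^{ij}_{p,d-p}+\sum_{i\ne l}c_i\,\chi^{il}_{d,0}.$$
Only functionals from (8) have nonzero coefficients here. By (P1), (11) and (12), the difference is zero or has order less than $d$. Induction on $d$ completes the proof. □

Let $h^{ij}_{pq}$ be the function that corresponds to $\chi^{ij}_{pq}$ under (6). It depends on $N$ and $k$, and it is a nonzero homogeneous polynomial of degree $p+q$ in the payoffs. In particular,
$$h^{ij}_{10}=N(\bar x_i-\bar x_j). \tag{13}$$

Our first theorem describes what one population size implies.

**THEOREM 3:** *Let $N>n$ and $M>n$.*

*i) Every $N$-improving rule is imitating. On samples of composition $k$, each coordinate of its net switching is a linear combination of the $h^{ij}_{pq}$ with indices as in (8). In particular, it is a polynomial of degree at most $n-1$.*

*ii) No smaller linear space contains these coordinates for all $N$-improving rules.*

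*iii) All $N$-improving rules are linear if and only if $n\le3$.*

**PROOF:** Part i) follows from Lemmas 1 and 2, since $p+q\le2\min\{k_i,k_j\}-1\le n-1$.

For ii), note that $E_uh^{ij}_{pq}$ is a polynomial in $u$. By (P3) it equals $(\pi_i-\pi_j)g(u)$ for some polynomial $g$. Choose $c\ge\max_u|g(u)|$. On samples of composition $k$, put
$$H=\varepsilon\big(h^{ij}_{pq}+c(\bar x_i-\bar x_j)\big)(e_i-e_j),$$
and put $H=0$ elsewhere. For small $\varepsilon>0$ this satisfies (1). The corresponding rule is $N$-improving, because $\Phi^k\cdot\pi=\varepsilon(g+c)(\pi_i-\pi_j)^2\ge0$. The same holds without the term $h^{ij}_{pq}$. Taking the difference proves ii).

If $n\le3$, then (8) allows only $(p,q)=(1,0)$. By (13), $H=C(k)\bar x$ with zero row sums. The column sums vanish by (1), so the rule is linear. If $n\ge4$, apply the construction in ii) to $h^{12}_{20}$ and $k=(2,n-2,0,\dots,0)$ to obtain a nonlinear rule. □

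We come to the main result.

**THEOREM 4:** *Let $M>n$. Let $\mathcal N\subseteq\{n,n+1,\dots\}$ contain at least two numbers greater than $n$. A rule is $N$-improving for all $N\in\mathcal N$ if and only if*

*i) it is linear, and*

*ii) for every $N\in\mathcal N$ and every state $s$, the matrix $\sum_k\rho_s(k)C(k)$ is positive semidefinite.*

*In particular, a rule is improving if and only if it is linear and every $C(k)$ is positive semidefinite.*

The first example of section 3.2 shows the mechanism. There the ratio between the coefficients of $y_1y_2$ and $y_1^2$ reveals the population size. We show that every nonlinear solution reveals it in a similar way.

**PROOF:** Sufficiency follows from (3).

For necessity, take distinct $N,N'\in\mathcal N$ greater than $n$. Let $h$ be a coordinate of $H$ on samples of composition $k$. Let $\Lambda$ and $\Lambda'$ correspond to $h$ at sizes $N$ and $N'$. By Lemmas 1 and 2, both lie in $\mathcal L_N(k)$. By (6),
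$$(N)_r\,\Lambda=(N')_r\,\Lambda'\quad\text{on monomials of degree }r.$$

Suppose that $\Lambda$ has order $d\ge2$. Then $(N)_d\Lambda-(N')_d\Lambda'$ lies in $\mathcal L_N(k)$ and vanishes above degree $d-1$. By (11), its values in degree $d-1$ are linear in each argument. In that degree it equals $(N-N')(N)_{d-1}\Lambda$. Hence $\Lambda(\xi_i(x)m)$ is linear in $x$ for every monomial $m$ of degree $d-2$ in $\zeta_1,\dots,\zeta_K$.

On the other hand, for each functional $\chi$ in (8) with $p+q\le d$, the coefficient of $x^2$ in $\chi(\xi_i(x)m)$ is
$$\tfrac12\,\chi\Big(\zeta_i\Big(\zeta_i-\sum_{j\ne i}\zeta_j\Big)m\Big).$$
Indeed, both quantities vanish if $p+q<d$, or if $i$ is not one of the two actions of $\chi$. In the remaining case only lowest degree terms in $Y,Z$ contribute, and the equality follows from $\psi=Yx+\frac12Y(Y-Z)x^2+\cdots$. By Lemma 2, $\Lambda$ is a combination of these functionals. Therefore
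$$\Lambda\Big(\zeta_i\Big(\zeta_i-\sum_{j\ne i}\zeta_j\Big)m\Big)=0. \tag{14}$$

We use the notation of Step 3 above. Take $m=\zeta_i^{p-1}\zeta_j^{d-1-p}$ with $1\le p\le d-2$. Monomials with three actions contribute nothing, so (14) gives $c_{ij}(p+1)=c_{ij}(p)$. Together with (12), this forces $c_{ij}(p)=0$ for all $0<p<d$. (For $d=2$, (12) alone does so.) Taking $m=\zeta_i^{d-2}$ in (14) now gives $c_i=0$. Thus $\Lambda$ vanishes in degree $d$, a contradiction.

So $\Lambda$ is a combination of the $\chi^{ij}_{10}$. By Lemma 1, (13) and (1), the rule is linear.

Tables with identical columns realize every $\pi\in[0,1]^K$. The quadratic form in (3) is homogeneous, and is unchanged when a multiple of $\mathbf 1$ is added to $\pi$. This gives ii).

Finally, at $N=n$ the whole population is the only group, and $\rho_s$ can be concentrated on any composition. This proves the last statement. □

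## 5. Single Sampling

We return to $n=2$, the case of Schlag [1994].

**THEOREM 5:** *Let $n=2$. Put $N_0=3$ if $M\ge3$, and $N_0=5$ if $M=2$. For each $N\ge N_0$, a rule $F$ is $N$-improving if and only if it is imitating and, for all $i\ne j$, there is $\sigma_{ij}\in[0,1]$ such that*
$$F\big((i,x),(j,y)\big)_j-F\big((j,y),(i,x)\big)_i=\sigma_{ij}(y-x)\qquad\text{for all }x,y\in[0,1]. \tag{15}$$
*For each $N$ with $2\le N<N_0$, some $N$-improving rule violates (15).*

When $M=2$ there are too few distinct columns for Lemma 1. Regularity comes instead from monotonicity.

**PROOF:** Denote the left side of (15) by $h(x,y)$. For an imitating rule it equals $H_j$, so sufficiency follows from (3).

For necessity, consider a state in which only $i$ and $j$ are played and some pair $G$ with $z(G)>0$ plays $(i,j)$. For an imitating rule and $i\ne j$, the expected improvement in this state is a positive multiple of $(\pi_j-\pi_i)E_uh$. So if $h=\sigma(y-x)$, then $\sigma\ge0$, and $\sigma\le1$ because $|h|\le1$. The case $M\ge3$ now follows from Theorem 3.

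Let $M=2$ and $N\ge5$. Imitation follows by the argument of Schlag [1994, Lemma 1]. Use the state just described, allowing $i=j$. Let rows $i$ and $j$ both be $(x,y,\dots,y)$, or $(1,0,\dots,0)$ if $x=y=0$, and let all other rows be zero. The sample $((i,x),(j,y))$ has positive probability, no switch gains anything, and any switch to an action outside $\{i,j\}$ loses.

Now fix $i\ne j$ and put $\mu=N-1$. Let actions $i,j$ earn $(a,b)$ against one opponent and $(x,y)$ against the others. Then $DT\ge0$, where
$$D=h(a,y)+h(x,b)+(\mu-1)h(x,y),\qquad T=b-a+\mu(y-x).$$
Taking $x=y$ and $a<b<a'$ shows that $h(a,y)\ge h(a',y)$. In the same way $h$ is nondecreasing in its second argument. In particular, $h$ is Lebesgue measurable.

If $T=0$ and $b\in(0,1)$ is a continuity point of $h(x,\cdot)$, then varying $b$ gives $D=0$. Hence
$$h(t+\mu y,y)+h(x,t+\mu x)+(\mu-1)h(x,y)=0$$
almost everywhere on the open set of $(t,x,y)$ where all arguments lie in $(0,1)$. Apply $\partial_t\partial_y$ and $\partial_t\partial_x$ in the sense of distributions. On the whole open square this gives
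$$(\mu\partial_1+\partial_2)\partial_1h=0,\qquad(\partial_1+\mu\partial_2)\partial_2h=0 .$$
Since $\mu>1$, the distribution $\partial_1\partial_2h$ has zero derivative in two independent directions, and so is constant. Applying $\partial_x\partial_y$ shows that it vanishes near the diagonal. It follows that all second derivatives of $h$ vanish.

Thus $h$ is affine almost everywhere and, by monotonicity, everywhere on the open square. Taking $(a,b)=(x,y)$ gives $(y-x)h(x,y)\ge0$. So $h=\sigma(y-x)$ on the open square.

It remains to show that $e=h-\sigma(y-x)$ vanishes on the boundary. Let $a\in\{0,1\}$ and $0<y<1$. As $(x,b)$ ranges over the open square, $T$ takes all values near zero, while $D=\sigma T+e(a,y)$. Hence $e(a,y)=0$. The other two open edges are treated in the same way.

For a corner $(x,y)$, take two columns $(x,y)$ and $N-2$ columns $(a,b)\in(0,1)^2$. Then
$$E_uh=\sigma(\pi_j-\pi_i)+\frac{2e(x,y)}{N(N-1)}.$$
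Since $N-2>2$, the difference $\pi_j-\pi_i$ takes all values near zero. So $e(x,y)=0$.

For the last statement, the case $N=2$ is covered by section 3.2. Let $M=2$ and $N\in\{3,4\}$. Consider the rule that imitates exactly when the agent's own payoff is 0 and the sampled payoff is 1. Suppose that it switches from $i$ to $j$. If the two opponents used different actions, the population share of the action used by the sampled agent's opponent is at least $\pi_i$ and at most $\pi_j$. If they used the same action, at least half of all opponents use it, and $\pi_i\le\frac12\le\pi_j$. So the rule is $N$-improving, although it violates (15). □

## 6. Maximal Improvement

As a benchmark, let $F^0$ pick one sampled agent at random and imitate her with probability $[y-x]^+$, where $x$ is the agent's own payoff and $y$ the sampled one. This is the proportional imitation rule of Schlag [1994]. It discards all further observations.

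**THEOREM 6:** *Let $M>n$.*

*i) Let $K=2$. Consider the rule that switches from $i$ to the other action $j$ with probability $\min\{1,k_j/k_i\}[\bar x_j-\bar x_i]^+$. It is improving, and it maximizes expected improvement among the improving rules for every population size, game and state. Its expected improvement is at most $(n-1)/\lceil n/2\rceil$ times that of $F^0$.*

*ii) For any $K$, every improving rule $F$ satisfies*
$$\mathrm{EIP}(F)\le\min\{K,\,2+\tfrac12\ln n\}\;\mathrm{EIP}(F^0)$$
*for every population size, game and state.*

*iii) Let $L\ge1$ be an integer with $K\ge2L+1$ and $n\ge4^{L+1}$. Then some improving rule $F$ satisfies $\mathrm{EIP}(F)\ge\frac L2\,\mathrm{EIP}(F^0)>0$ in some game and state with $N=n$.*

By ii) and iii), the largest possible ratio has order $\min\{K,\log n\}$. By i), with two actions a second sampled agent ($n=3$) adds nothing.

**PROOF:** By Theorem 4 and (1), the matrices of improving rules are exactly the positive semidefinite matrices $C=C(k)$ of the form given in section 2 that satisfy
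$$\sum_j|C_{ij}|\le2k_i\quad\text{for all }i. \tag{16}$$
The quadratic form of $F^0$ is
$$\frac1{n-1}\sum_{i<j}k_ik_j(\pi_i-\pi_j)^2=\frac n{n-1}V,$$
where $V=\sum_ik_i(\pi_i-\bar\pi)^2$ and $\bar\pi=k\cdot\pi/n$.

i) For $K=2$ we have $\pi^\top C\pi=\sigma(\pi_1-\pi_2)^2$ with $0\le\sigma\le\min\{k_1,k_2\}$. The stated rule attains the upper bound for every $k$. When both actions are observed, the ratio of its coefficient to that of $F^0$ is $(n-1)/\max\{k_1,k_2\}$.

ii) The function $\|f\|=(f^\top Cf)^{1/2}$ is a seminorm that ignores constants and unobserved actions. By (16) and the zero row sums, the indicator of a set $E$ of actions satisfies $\|1_E\|^2\le\sum_{i\in E}k_i$.

Let $f=[\pi-\bar\pi\mathbf 1]^+$. Number the observed actions on which $f$ is positive in decreasing order of $f$, and put $r_l=k_1+\dots+k_l$ and $r_0=0$. Writing $f$ as a positive combination of indicators of its level sets gives
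$$\|f\|\le\sum_lf_l\sqrt{k_l}\,\gamma_l,\qquad\gamma_l=\frac{\sqrt{r_l}-\sqrt{r_{l-1}}}{\sqrt{k_l}}\le1.$$
For $l\ge2$, the Cauchy–Schwarz inequality applied to $\int_{r_{l-1}}^{r_l}dt/(2\sqrt t)$ gives $\gamma_l^2\le\frac14\ln(r_l/r_{l-1})$. So $\sum_l\gamma_l^2\le1+\frac14\ln n$.

Treat the negative part of $\pi-\bar\pi\mathbf 1$ in the same way. Adding the two bounds and applying Cauchy–Schwarz once more yields $\|\pi\|^2\le\min\{K,2+\frac12\ln n\}\,V$. Now use (3).

iii) Label $2L$ of the actions $l+$ and $l-$, for $1\le l\le L$. Let $k_{l+}=k_{l-}=4^l$, and give the remaining group members one further action. Put $v_l=2^l(e_{l+}-e_{l-})$ and
$$C(k)=\frac13\Big(\sum_lv_lv_l^\top+2\sum_{m<l}v_lv_m^\top\Big).$$
Let the matrices of all other compositions be zero. The row and column sums of $C(k)$ vanish, and its quadratic form is $\frac13(\sum_lv_l\cdot\pi)^2$. The absolute entries of row $l\pm$ sum to at most $\frac13\,2^l(2\cdot2^l+4\cdot2^l)=2\cdot4^l$. So (16) holds and the rule is improving.

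Take $\pi_{l\pm}=\frac12\pm2^{-l}$, and let all other expected payoffs be $\frac12$. Then $\pi^\top C(k)\pi=4L^2/3$ and $V=2L$. In a state of composition $k$ with $N=n$, the ratio of expected improvements is $\frac{2L}3\cdot\frac{n-1}n\ge\frac L2$. □

## 7. Discussion

We first comment on the assumptions.

The condition $M>n$ says that opponents have more actions than one sample can reflect. An agent who does not know how many actions her opponents have must allow for this case. The condition cannot in general be dropped from Theorem 4: the last rule in the proof of Theorem 5 is nonlinear, yet it is both 3-improving and 4-improving when $M=n=2$. We do not characterize the improving rules when $n\ge3$ and $M\le n$.

For a single population size and $n\ge4$, Theorem 3 determines the linear span of the possible net switching coordinates. It does not describe explicitly which of their combinations make (2) nonnegative.

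The improving condition is exact, and our results use this. In section 3.1 the flow in the wrong direction is of order $1/N$. The theorems do not say that nonlinear rules do badly in large populations.

We now turn to the literature.

The model, the improving criterion and the use of symmetry to pass to net switching are due to Schlag [1994]. The published version, Schlag [1998], develops the single sampling theory for multi-armed bandits. The closest work on larger samples is Schlag [1999], which selects among rules for two sampled agents in an infinite population. Hofbauer and Schlag [2000] show that sampling more than one agent can change long run play in cyclic games. With one sampled agent, independent draws and finite matching lead to the same improving rules. Section 3.1 and Theorem 4 show that this equivalence ends with the second sampled agent.

Under the assumptions of Theorem 4, if all agents of type A use the same improving rule, the expected change in their action shares is $\frac1n\sum_k\rho_s(k)C(k)\pi$. This is a semidefinite, possibly asymmetric, analogue of the positive definite adaptive dynamics of Hopkins [1999].

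A table is an array of potential outcomes in the sense of Neyman [1923], and a tie is the hypothesis of equal average outcomes. Lemma 1 parallels the classical fact that an unbiased test with continuous power is similar on the boundary of the hypothesis (Lehmann and Romano [2005]). Formula (6) combines a decomposition in the spirit of Hoeffding [1948] with the weights of Horvitz and Thompson [1952]. Recent finite sample work in Neyman's framework addresses different questions. Chen, Roth and Spiess [2026] study tests of monotonicity, including unbiased ones. Sudijono, Dobriban and Tchetgen Tchetgen [2026] establish the validity of certain randomization tests under a zero average effect.
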